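# A short proof of exponential convergence of a primal-dual algorithm for strongly convex composite minimization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the Euler-discretized primal-dual dynamics of the proximal augmented Lagrangian for minimizing $f(x)+g(Tx)$. Here $f$ is strongly convex with a Lipschitz gradient, $g$ is proper, lower semicontinuous, and convex, and $T$ has full row rank. Ding, Hu, Dhingra, and Jovanović used a frequency-domain argument to prove exponential convergence over a large range of step sizes. We prove their theorem in full by adding one inequality for the primal update to one for the dual update. The sum shows that the iteration is a contraction in an explicit quadratic norm. The argument needs two scalar conditions on the step size, and it allows any positive augmented Lagrangian parameter. These conditions hold throughout the earlier range, and one of them is necessary for convergence on the whole problem class.**

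## I. Introduction

Many problems in estimation and control ask for the minimizer of a smooth convex loss plus a nonsmooth convex function of a linear image of the variable. The proximal augmented Lagrangian of Dhingra, Khong, and Jovanović [1] turns such a problem into a differentiable saddle-point problem, to which gradient descent-ascent can be applied. For a strongly convex loss with a Lipschitz gradient and a linear map of full row rank, Ding, Hu, Dhingra, and Jovanović [2, Theorem 3] found a large explicit range of step sizes for which this primal-dual (PD) algorithm converges exponentially.

Their proof represents the algorithm as a feedback system, following [3]. It then uses the Kalman-Yakubovich-Popov (KYP) lemma to replace a linear matrix inequality by a frequency condition. That condition is verified through a Schur complement, monotonicity of two rational functions, and separate estimates on several frequency intervals. To our knowledge, this has been the only proof that covers the whole range.

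Time-domain arguments are known in neighboring settings. Quadratic Lyapunov functions and contraction metrics for the underlying differential equations appear in [4]–[6], and such results carry over to sufficiently small steps [4, Lemma 5]. For affine constraints, [7] proves discrete-time contraction under other step size restrictions. Contraction of extrapolated PD methods, which are different algorithms, is studied in [8]. The argument closest to ours is that of Alghunaim and Sayed [9] for equality constraints. Two features of our Lyapunov function already occur there: the dual variable is shifted by a multiple of $Tx$, and the primal variable receives a reduced weight.

Under the assumptions on the problem made in [2], our contributions are the following.

1) We give a short direct proof that the PD algorithm is a contraction when two scalar step size conditions hold. It uses the same two cocoercivity inequalities as [2], and it replaces the matrix and frequency-domain analysis by Young's inequality.
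2) We deduce both cases of [2, Theorem 3] by elementary algebra.
3) We show that our first condition is necessary for convergence on the whole problem class. For the augmented Lagrangian parameter used in [2] and a condition number of $f$ in $(1,3]$, our step size range is exact.

Section II states the problem and the standard facts that we use. Section III contains the results and their proofs. Section IV evaluates the bounds on an example from [2].

## II. Problem formulation and background

The problem of interest is

$$\underset{x}{\text{minimize}}\quad f(x)+g(Tx) \tag{1}$$

with $x\in\mathbb R^n$ and $T\in\mathbb R^{m\times n}$. We write $\lambda_m$ for the largest eigenvalue of $TT^T$.

*Assumption 1:* For constants $0<m_f\le L_f$, the function $f$ is $m_f$-strongly convex and $\nabla f$ is $L_f$-Lipschitz. The regularizer $g$ is proper, lower semicontinuous, and convex, and $T$ has full row rank.

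### A. Proximal augmented Lagrangian

For $\mu>0$, let

$$M_{\mu g}(v):=\min_z\Big(g(z)+\tfrac1{2\mu}\|z-v\|^2\Big)$$

be the Moreau envelope of $g$, and let $\mathbf{prox}_{\mu g}(v)$ be the minimizer. The envelope is convex and differentiable. Its gradient is $(1/\mu)$-Lipschitz and satisfies [10]

$$\nabla M_{\mu g}(v)=\tfrac1\mu\big(v-\mathbf{prox}_{\mu g}(v)\big)\in\partial g\big(\mathbf{prox}_{\mu g}(v)\big). \tag{2}$$

The proximal augmented Lagrangian of [1] is

$$\mathcal L_\mu(x;y)=f(x)+M_{\mu g}(Tx+\mu y)-\tfrac\mu2\|y\|^2 .$$

### B. Cocoercivity

We use the following textbook fact [11, Theorem 2.1.5]. Let $\phi$ be convex and differentiable, and let $L\ge0$ satisfy $\langle\nabla\phi(a)-\nabla\phi(b),a-b\rangle\le L\|a-b\|^2$ for all $a,b$. Then

$$\|\nabla\phi(a)-\nabla\phi(b)\|^2\le L\,\langle\nabla\phi(a)-\nabla\phi(b),a-b\rangle . \tag{3}$$

This applies to $f-\frac{m_f}2\|\cdot\|^2$ with $L=L_f-m_f$, and to $M_{\mu g}$ with $L=1/\mu$.

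## III. Algorithm and main results

We recall the algorithm in Section III-A and prove contraction in Section III-B. The theorem of [2] follows in Section III-C. Section III-D concerns sharpness and is not needed for that theorem.

### A. Discretized primal-dual algorithm

Gradient descent-ascent on $\mathcal L_\mu$ with step size $\alpha$ updates $w^k=(x^k,y^k)$ by

$$\begin{aligned}
x^{k+1}&=x^k-\alpha\big(\nabla f(x^k)+T^T\nabla M_{\mu g}(Tx^k+\mu y^k)\big)\\
y^{k+1}&=y^k+\alpha\mu\big(\nabla M_{\mu g}(Tx^k+\mu y^k)-y^k\big).
\end{aligned}\tag{4}$$

Every fixed point $\bar w=(\bar x,\bar y)$ is optimal. Indeed, the second equation gives $\bar y=\nabla M_{\mu g}(T\bar x+\mu\bar y)$. By (2), $\mathbf{prox}_{\mu g}(T\bar x+\mu\bar y)=T\bar x$ and $\bar y\in\partial g(T\bar x)$. The first equation gives $\nabla f(\bar x)+T^T\bar y=0$, so $\bar x$ is the unique solution of (1).

### B. Contraction in a quadratic norm

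**Theorem 1:** Suppose that Assumption 1 holds and that $\alpha,\mu>0$ satisfy

$$\alpha\,(L_f+\lambda_m/\mu)<2+\tfrac12\alpha^2\lambda_m, \tag{5a}$$

$$\alpha^2\mu\lambda_m<2m_f\,(2-\alpha\mu). \tag{5b}$$

Then there is $c\in(0,1)$ such that one step of (4) is a strict contraction in the norm $\sqrt V$, where

$$V(x,y):=(1-c)\|x\|^2+\|y+\alpha Tx\|^2 .$$

Hence (4) has a unique fixed point $\bar w$, its component $\bar x$ solves (1), and there are $K>0$ and $r\in(0,1)$ such that

$$\|w^k-\bar w\|\le K r^k\|w^0-\bar w\|\quad\text{for all } w^0 \text{ and all } k\ge0. \tag{6}$$

*Proof:* Put

$$\kappa:=\frac2{\alpha\mu}-1,\qquad c_0:=\frac{\alpha^2\lambda_m}2 .$$

By (5b), $\kappa>0$. Conditions (5a) and (5b) say that $c=c_0$ satisfies

$$\kappa c<2-\alpha L_f,\qquad c/\kappa<\alpha m_f. \tag{7}$$

Fix any $c>c_0$ for which (7) still holds. Adding the two inequalities gives $2c\le(\kappa+1/\kappa)c<2$, so $V$ is positive definite.

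Apply one step of (4) to two arbitrary points. Let $(\tilde x,\tilde y)$ and $(\tilde x^+,\tilde y^+)$ be their differences before and after the step. Let $h$ and $u$ be the corresponding differences of $\nabla f(x)$ and $\nabla M_{\mu g}(Tx+\mu y)$ before the step. Then

$$\tilde x^+=\tilde x-\alpha(h+T^Tu),\qquad \tilde y^+=\tilde y+\alpha\mu(u-\tilde y). \tag{8}$$

Write $v:=\tilde y+\alpha T\tilde x$ and $v^+:=\tilde y^++\alpha T\tilde x^+$, and set

$$s:=\tilde x^++\tilde x,\qquad d:=\tilde x^+-\tilde x,\qquad e:=v^+-v=\tilde y^+-\tilde y+\alpha Td .$$

*Primal update.* Let $q:=h-m_f\tilde x$ and $\hat L:=L_f-m_f$. If $\hat L>0$, then (3) gives

$$\langle q,\tilde x^+\rangle\ge\|q\|^2/\hat L+\langle q,d\rangle\ge-\tfrac14\hat L\|d\|^2 .$$

If $\hat L=0$, then $q=0$ and the final bound still holds. Since $4\langle\tilde x,\tilde x^+\rangle=\|s\|^2-\|d\|^2$, we obtain

$$4\langle h,\tilde x^+\rangle\ge m_f\|s\|^2-L_f\|d\|^2 .$$

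Together with (8), this yields

$$\begin{aligned}
\|\tilde x^+\|^2-\|\tilde x\|^2&=2\langle d,\tilde x^+\rangle-\|d\|^2\\
&\le-2\alpha\langle u,T\tilde x^+\rangle-\tfrac12\alpha m_f\|s\|^2-\tfrac12(2-\alpha L_f)\|d\|^2 .
\end{aligned}\tag{9}$$

*Dual update.* By (3), $\mu\|u\|^2\le\langle u,T\tilde x+\mu\tilde y\rangle$. By (8), this says that $\langle u,\tilde y^+-\tilde y\rangle\le\alpha\langle u,T\tilde x\rangle$, or equivalently

$$\langle u,e\rangle\le\alpha\langle u,T\tilde x^+\rangle .$$

Equation (8) also gives $2u=\tilde y^++\tilde y+\kappa(\tilde y^+-\tilde y)$, and therefore

$$v^++v=2u-\kappa e+\alpha T(s+\kappa d).$$

Take the inner product with $e$, and then use Young's inequality with $\|\alpha T^Te\|^2\le2c_0\|e\|^2$:

$$\begin{aligned}
\|v^+\|^2-\|v\|^2&\le2\alpha\langle u,T\tilde x^+\rangle-\kappa\|e\|^2+\langle s+\kappa d,\alpha T^Te\rangle\\
&\le2\alpha\langle u,T\tilde x^+\rangle-\kappa\Big(1-\frac{c_0}c\Big)\|e\|^2+\frac c{2\kappa}\|s+\kappa d\|^2 .
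\end{aligned}\tag{10}$$

*Adding the two estimates.* The terms containing $u$ in (9) and (10) cancel. The cross term of the last square in (10) is $c\langle s,d\rangle=c(\|\tilde x^+\|^2-\|\tilde x\|^2)$, which produces the weight $1-c$ in $V$. Thus

$$\begin{aligned}
V(\tilde x,\tilde y)-V(\tilde x^+,\tilde y^+)\ \ge\ &\tfrac12\Big(\alpha m_f-\frac c\kappa\Big)\|s\|^2+\tfrac12(2-\alpha L_f-\kappa c)\|d\|^2\\
&+\kappa\Big(1-\frac{c_0}c\Big)\|e\|^2 .
\end{aligned}\tag{11}$$

All three coefficients are positive by the choice of $c$. Moreover,

$$\tilde x=\frac{s-d}2,\qquad \|h\|\le L_f\|\tilde x\|,\qquad T^Tu=-\frac d\alpha-h,\qquad \tilde y=u-\frac{e-\alpha Td}{\alpha\mu}.$$

Because $T^T$ is injective, these relations bound the norms of $\tilde x$, $h$, $u$, and $\tilde y$, in turn, by constant multiples of $\|s\|+\|d\|+\|e\|$. The right side of (11) is therefore at least $\varepsilon V(\tilde x,\tilde y)$ for some $\varepsilon\in(0,1)$ that does not depend on the two points. This is contraction with factor $r=\sqrt{1-\varepsilon}$. Banach's fixed point theorem and equivalence of norms give (6). ∎

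*Remark 1:* The bound on $\langle q,\tilde x^+\rangle$ is the usual three-point estimate from forward-backward splitting. Metrics with a cross term $\langle Tx,y\rangle$ are also standard [4]–[8], [12]. So is the use of the rank assumption to recover the dual error from the primal update; see, e.g., [13]. We reach large step sizes by keeping $s$ and $d$ separate. Then $m_f$ multiplies only $\|s\|^2$, $L_f$ multiplies only $\|d\|^2$, and $\langle s,d\rangle$ enters $V$ without being estimated.

### C. The step size range of Ding, Hu, Dhingra, and Jovanović

The thresholds in [2] are

$$\alpha_1:=\frac2{\mu+m_f+\lambda_m/\mu},\qquad \alpha_2:=\frac{2a_0}{a_1+\sqrt{a_1^2-4a_0a_2}},$$

where $\alpha_2$ is used only when $m_f<\mu$, and

$$\begin{aligned}
a_2&=(\mu^2+\mu m_f-m_f^2)\mu^2m_f-(\mu^2-3\mu m_f+2m_f^2)\mu\lambda_m,\\
a_1&=2m_f\big((\mu-m_f)(\lambda_m+\mu m_f)+2\mu^3\big),\\
a_0&=4m_f\mu^2 .
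\end{aligned}$$

In that case $\alpha_2$ is real and positive, because $a_0,a_1>0$ and

$$a_1^2-4a_0a_2=4m_f(\mu-m_f)^2\big(m_f(\lambda_m+\mu m_f)^2+4\mu^3\lambda_m\big).$$

For $\mu=L_f-m_f$, the next result is [2, Theorem 3]. It also includes the extension to larger $\mu$ noted after the proof in [2].

**Theorem 2:** Suppose that Assumption 1 holds, $\mu>0$, and $\mu\ge L_f-m_f$. Algorithm (4) converges exponentially to the optimal solution, in the sense of (6), in each of the following cases:

(i) $m_f\ge\mu$ and $0<\alpha<\alpha_1$;

(ii) $m_f<\mu$ and $0<\alpha<\min(\alpha_1,\alpha_2)$.

*Proof:* We check (5a) and (5b). Since $L_f\le\mu+m_f$, the bound $\alpha<\alpha_1$ gives (5a). Put $t:=\alpha\mu$, $\sigma:=m_f/\mu$, $\ell:=\lambda_m/\mu^2$, and

$$E:=2-t(1+\sigma+\ell),\qquad G:=2\sigma(2-t)-\ell t^2 .$$

The bound $\alpha<\alpha_1$ means $E>0$, so $t<2$ and $\ell t<2-t$. Condition (5b) means $G>0$.

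In case (i), $\sigma\ge1$, and so $\ell t^2<2(2-t)\le2\sigma(2-t)$.

In case (ii), $\sigma<1$. The number $1/\alpha_2$ is the larger root of $a_0z^2-a_1z+a_2$, so this polynomial is positive at $z=1/\alpha$. Multiplying its value by $\alpha^2/\mu^3$ gives

$$\begin{aligned}
p:={}&4\sigma-2\sigma\big((1-\sigma)(\ell+\sigma)+2\big)t\\
&+\big(\sigma(1+\sigma-\sigma^2)-(1-3\sigma+2\sigma^2)\ell\big)t^2>0 .
\end{aligned}$$

Comparing coefficients of $t$ shows that

$$G=p+\sigma t\big(E+\sigma^2t+2(1-\sigma)(\sigma+\ell-\ell t)\big).$$

Since $t-1\le t^2/4$, we have $\sigma+\ell-\ell t\ge\sigma-\ell t^2/4\ge G/4$. Hence $G>\frac12\sigma(1-\sigma)t\,G$. The factor $\frac12\sigma(1-\sigma)t$ is less than one, so $G>0$.

Theorem 1 now applies in both cases. ∎

### D. Sharpness of the step size conditions

**Proposition 3:** Fix $T$ of full row rank, $0<m_f\le L_f$, and $\alpha,\mu>0$. Suppose that (4) converges from every initial point for all $f$ and $g$ that satisfy Assumption 1. Then $\alpha\mu<2$ and (5a) holds. If, in addition, $\mu=L_f-m_f$ and $L_f\le3m_f$, then (5b) holds too.

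*Proof:* Take $f(x)=\frac{L_f}2\|x\|^2$. For $g=0$, we have $y^{k+1}=(1-\alpha\mu)y^k$, which forces $\alpha\mu<2$.

For the indicator function $g$ of $\{0\}$, we have $\nabla M_{\mu g}(v)=v/\mu$. The plane determined by a leading pair of singular vectors of $T$ is invariant under (4), and the iteration acts on it by

$$A=\begin{bmatrix}1-\alpha(L_f+\lambda_m/\mu)&-\alpha\sqrt{\lambda_m}\\ \alpha\sqrt{\lambda_m}&1\end{bmatrix}.$$

If (5a) fails, then $\det(I+A)=4-2\alpha(L_f+\lambda_m/\mu)+\alpha^2\lambda_m\le0$. Thus $A$ has a real eigenvalue at most $-1$, which contradicts convergence.

Finally, let $\mu=L_f-m_f\le2m_f$, and define $\kappa$ and $c_0$ as in the proof of Theorem 1. Since $\kappa>0$, condition (5a) gives

$$\kappa c_0<2-\alpha L_f=\alpha(\kappa\mu-m_f)\le\alpha m_f(2\kappa-1)\le\alpha m_f\kappa^2 .$$

Hence $c_0/\kappa<\alpha m_f$, which is (5b). ∎

*Remark 2:* For $\mu=L_f-m_f$ and $m_f<L_f\le3m_f$, conditions (5a) and (5b) thus describe exactly the step sizes that work for the whole problem class. We do not claim that (5b) is necessary in general.

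## IV. Numerical example

We evaluate the closed-form bounds for the ill-conditioned example in [2, Section IV], which has $T=I$, $L_f=32.44$, $m_f=0.87$, and $\mu=L_f-m_f$. Values are rounded to four decimals.

| Bound on $\alpha$ | Value |
|---|---|
| Sufficient, from [2, Theorem 3] | 0.0528 |
| Sufficient, from Theorem 1 | 0.0612 |
| Necessary for the problem class, from Proposition 3 | 0.0617 |

For these parameters, the bound from Theorem 1 is within one percent of the best possible bound for the class.
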